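\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm D}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\kli}{\operatorname{kl}^{-1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hL}{\widehat L}
\newcommand{\eps}{\varepsilon}
\newcommand{\eenv}{\varepsilon_{\mathrm{env}}}
\newcommand{\etsk}{\varepsilon_{\mathrm{tsk}}}

\title{Sharp PAC-Bayes Bounds for Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for meta-learning usually add an environment-level deviation to a task-level deviation. We show that it suffices to add the two complexity terms and to take a single deviation. With $N$ tasks of $M$ samples each, this gives one PAC-Bayes-kl inequality, in which the hyper-posterior divergence is divided by the effective sample size $NM/(M+1)$. The inequality is strictly tighter than the classic bound of Rezazadeh (2022) and the nested kl bound of Zakerinia and Lampert (2025). We prove lower bounds for every $N$ and $M$. Apart from its logarithmic confidence term, our inequality is exactly optimal at zero training loss, and optimal within a factor $1+1/M$ elsewhere, among all bounds that use the same statistics. Finally, we give a bound that also uses the empirical variance of the training loss across tasks. It improves on the earlier bounds by an unbounded factor, and we match it with a lower bound.
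\end{abstract}

\section{Introduction}

A meta-learner observes several related tasks and selects a \emph{hyperparameter}, which a base-learner then uses on a new task \cite{baxter}. The \emph{meta-generalization gap} is the difference between the loss on a new task and the training loss on the observed ones. It has two causes: only $N$ tasks are observed, and only $M$ samples are observed from each.

The standard PAC-Bayes analysis bounds the effect of each cause by its worst case. But the two worst cases are incompatible. For a loss in $[0,1]$, the environment level is hardest when every task has risk $0$ or $1$, and then there is no sampling noise within tasks. The task level is hardest when all tasks have the same risk, and then there is no variation between tasks. In this paper we exploit this trade-off, and we determine how much can be gained from it.

\paragraph{Related Work}
The PAC-Bayes study of meta-learning began with \cite{pentina} and was developed in \cite{amit,pacoh}. Rezazadeh \cite{rez} unified these results by allowing an arbitrary convex comparator at each level. By applying Markov's inequality only once, that paper also obtained a bound with a single square root. Guan and Lu \cite{guan} proved kl-type and Catoni-type bounds with denominator $NM$ at the task level. Zakerinia, Behjati and Lampert \cite{zbl} allowed more flexible priors. The strongest general kl-type result that we know is the nested bound of Zakerinia and Lampert \cite{zl}, which is our main point of comparison.

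Riou, Alquier and Ch\'erief-Abdellatif \cite{riou} obtain a $1/N$ meta-level rate for the expected excess risk of Gibbs learners. Their result is an oracle inequality, whereas ours are high-probability empirical bounds for arbitrary base-learners. One-step derivations appear in the information-theoretic literature \cite{chen,hd}. The complexity terms there depend on the unknown data distribution, and their scaling in $NM$ does not carry over to the divergences used here (Theorem~\ref{th:opt}).

For a single task, the limits of convex comparators are studied in \cite{foong,hg}, and variance-adaptive bounds are given in \cite{ts,jang}. We use Catoni's exponential moment \cite{catoni} within tasks. Across tasks we use the betting factors that Jang, Jun, Kuzborskij and Orabona \cite{jang} brought to PAC-Bayes analysis.

\paragraph{Contributions}
Let $L$ and $\hL$ be the meta-generalization and meta-training losses. Let $a$ be the average task-level divergence divided by $M$, and let $d$ be the hyper-posterior divergence divided by $N$. We omit logarithmic confidence terms in this summary.
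\begin{itemize}
\item We prove a general bound with no intermediate loss, valid also for unbounded losses. For losses in $[0,1]$ it gives $\kl(\hL\|L)\le a+(1+1/M)d$ (Section~\ref{sec:gen}). This strictly improves the corresponding bounds of \cite{rez,zbl,zl} (Section~\ref{sec:old}).
\item We show that no bound in terms of $(\hL,a,d)$, however it is proved, can improve on $\kl(\hL\|L)\le a+d$. The optimal coefficient of $d$ is exactly $1+1/M$ when $\hL=0$. When $\hL\in(0,1)$ is fixed and $a+d\to0$, the optimal gap is asymptotic to $(2\hL(1-\hL)(a+d))^{1/2}$, uniformly in $M$ (Section~\ref{sec:new}).
\item With $v$ the empirical variance of the per-task training losses, we prove
$L-\hL=O\bigl(\sqrt{vd}+d+(\hL a)^{1/2}+a\bigr)$, and we show that each term is necessary (Section~\ref{sec:new}).
\end{itemize}

\section{Notations, Definitions and Methods}

All spaces are standard Borel, all functions and kernels are measurable, and $\delta\in(0,1)$. The loss $\ell(w,z)$ of a model $w\in\mathcal W$ on a sample $z\in\mathcal Z$ lies in $[0,1]$ unless we say otherwise. We write $\D(\cdot\|\cdot)$ for the KL divergence and $\kl(x\|p)$ for its Bernoulli version. Put
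\[
\kli(x,b)=\sup\{p\in[x,1]:\kl(x\|p)\le b\},\qquad
\Phi_\gamma(p)=-\frac1\gamma\log\bigl(1-p+pe^{-\gamma}\bigr),
\]
with $\kli(x,b)=1$ for $x\ge1$. For $\gamma>0$, the function $\Phi_\gamma$ is increasing and convex, and $0\le\Phi_\gamma(p)\le p$.

\subsection{Conventional single-task learning}

A task $t$ has a data distribution $\mathrm P_{Z|t}$. The risk of $w$ is $L_t(w)=\E_{Z\sim \mathrm P_{Z|t}}\ell(w,Z)$. Its training loss on $S=(Z^1,\dots,Z^M)$ is $L_S(w)=\frac1M\sum_j\ell(w,Z^j)$. A PAC-Bayes bound compares the averages of these two losses under a data-dependent posterior. It follows from an exponential moment inequality by Markov's inequality and a change of measure (Lemma~\ref{lem:dv}).

\subsection{Meta-Learning}

The tasks $T_1,\dots,T_N$ are i.i.d. Given the tasks, the data sets $S_i=(Z_i^1,\dots,Z_i^M)$ are independent with laws $\mathrm P_{Z|T_i}^{\otimes M}$. Three objects are fixed before the data are drawn: a hyper-prior $\cP$ on the hyperparameter space $\mathcal U$, a prior $P_u$ on $\mathcal W$ for each $u\in\mathcal U$, and a base-learner $Q(\cdot\,|\,u,S)$. With $Q_i=Q(\cdot\,|\,u,S_i)$, define
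\[
X_i(u)=\E_{W\sim Q_i}L_{S_i}(W),\qquad R_i(u)=\E_{W\sim Q_i}L_{T_i}(W),\qquad K_i(u)=\D(Q_i\|P_u).
\]
For fixed $u$ these triples are i.i.d. Let
\[
L(u)=\E R_1(u),\qquad \hL(u)=\frac1N\sum_{i=1}^N X_i(u),\qquad a(u)=\frac1{NM}\sum_{i=1}^N K_i(u).
\]
For a hyper-posterior $\cQ$ on $\mathcal U$ we abbreviate
\[
L=\E_{\cQ}L(U),\qquad \hL=\E_{\cQ}\hL(U),\qquad a=\E_{\cQ}a(U),\qquad d=\frac{\D(\cQ\|\cP)}{N}.
\]
The phrase ``for all $\cQ$'' refers to all $\cQ$ with $a,d<\infty$.

The results of Section~\ref{sec:gen} also allow \emph{joint priors}. That is, $a(u)$ may be replaced by
\begin{equation}\label{eq:joint}
a(u)=\frac1{NM}\D\bigl(Q_1\otimes\dots\otimes Q_N\,\big\|\,\bar P_u\bigr),
\end{equation}
where $\bar P_u$ is any data-free distribution on $\mathcal W^N$. The choice $\bar P_u=P_u^{\otimes N}$ gives the setting above, which is that of \cite{rez}. If $\bar P_u=\int P^{\otimes N}\pi_u(\mathrm dP)$, then data processing gives
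$NMa(u)\le \D(\rho\|\pi_u)+\E_{P\sim\rho}\sum_i\D(Q_i\|P)$ for every $\rho$. The right side is the complexity used in \cite{zbl,zl}.

Our method differs from that of \cite{rez} in what it passes between the two levels. There it is the average risk $\frac1N\sum_iR_i$. Here it is, in the bounded case, the nonlinear average $\frac1N\sum_i\Phi_\gamma(R_i)$. Both levels control this quantity, with opposite signs, so it cancels exactly.

\section{General Meta-Learning PAC-Bayes Bounds}\label{sec:gen}

Let $f:\mathcal U\times\mathcal W\times\mathcal Z\to\mathbb R$ be bounded above. Define its training average and its exponential moment on a new task by
\[
\hat f(u)=\frac1{NM}\sum_{i,j}\E_{W\sim Q_i}f(u,W,Z_i^j),\qquad
\Lambda(u)=\E_{T,S}\,\E_{W\sim Q(\cdot|u,S)}\,\E_{Z\sim \mathrm P_{Z|T}}\,e^{f(u,W,Z)}.
\]

\begin{theorem}[General bound]\label{th:gen}
For all $N,M\ge1$, with probability at least $1-\delta$, for all $\cQ$,
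\begin{equation}\label{eq:gen}
\E_{\cQ}\hat f(U)\le \E_{\cQ}\log\Lambda(U)+\eps_0,\qquad
\eps_0=a+\Bigl(1+\frac1M\Bigr)\Bigl(d+\frac{\log(1/\delta)}N\Bigr).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Theorem 3.1 of \cite{rez} involves one exponential moment for each level, whereas \eqref{eq:gen} involves only one. Take $f=-\gamma\ell$ with $\gamma>0$ fixed. For a nonnegative, possibly unbounded loss, $e^{-y}\le1-y+y^2/2$ gives
\[
L\le\hL+\gamma m_2/2+\eps_0/\gamma,
\]
where $m_2$ is the second moment of the test loss on a new task, averaged over $\cQ$. For a loss in $[0,1]$ we have $\log\Lambda(u)\le-\gamma\Phi_\gamma(L(u))$, so convexity gives
\begin{equation}\label{eq:catoni}
\Phi_\gamma(L)\le\hL+\eps_0/\gamma .
\end{equation}
Our main bound removes the parameter $\gamma$.

\begin{theorem}[Single kl bound]\label{th:kl}
For all $N,M\ge1$, with probability at least $1-\delta$, for all $\cQ$,
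\begin{equation}\label{eq:kl}
\kl(\hL\|L)\le\eps:=a+\Bigl(1+\frac1M\Bigr)\frac{\D(\cQ\|\cP)+\log(3\sqrt N/\delta)}{N}.
\end{equation}
In particular, $|L-\hL|\le\sqrt{\eps/2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

\section{Re-obtaining and Tightening Existing Results}\label{sec:old}

Put
\[
\eenv=d+\frac{\log(4\sqrt N/\delta)}N,\qquad
\etsk=a+\frac dM+\frac{\log(4\sqrt{NM}/\delta)}{NM}.
\]
Then $\eps<\eenv+\etsk$. Table~\ref{tab:old} states three earlier bounds in this notation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ll}
\toprule
Result & Upper bound on $L$\\
\midrule
Classic bound \cite[Theorem 5.2]{rez} &
$\hL+\sqrt{\bigl(\frac1{N-1}+\frac1{2(M-1)}\bigr)\bigl(2Nd+Ma+\log\frac{M\sqrt N}\delta\bigr)}$\\
First bound of \cite{zbl} & at least $\hL+\sqrt{\eenv/2}+\sqrt{\etsk/2}$\\
Nested bound \cite[Section 4]{zl} & $\kli\bigl(\kli(\hL,\etsk),\eenv\bigr)$\\
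Theorem~\ref{th:kl} & $\kli(\hL,\eps)$\\
\bottomrule
\end{tabular}
\caption{The nested bound is the sample-centric bound of \cite{zl} for equal sample sizes.}
\label{tab:old}
\end{table}

\begin{proposition}\label{prop:cmp}
If $N,M\ge2$ and $\hL<1$, the last entry of Table~\ref{tab:old} is strictly smaller than each of the others.
\end{proposition}
\begin{proof}See Appendix~\ref{app:cmp}.\end{proof}

Compared with \cite{rez}, the cross terms of order $Nd/M$ and $Ma/N$ disappear. Compared with \cite{zl}, for fixed $\hL\in(0,1)$ and small complexities, the leading term of the gap improves from
\[
\sqrt{2\hL(1-\hL)}\,\bigl(\sqrt{\eenv}+\sqrt{\etsk}\bigr)
\qquad\text{to}\qquad
\sqrt{2\hL(1-\hL)}\,\sqrt{\eenv+\etsk}.
\]
We also recover the fast-rate family. Since $\Phi_\gamma(p)\ge(1-\gamma/2)p$, inequality \eqref{eq:catoni} gives $L\le(\hL+\lambda\eps_0)/(1-\frac1{2\lambda})$ for each fixed $\lambda>1/2$. The training loss is inflated once here, and once per level in \cite[Theorem 5.1]{rez}.

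Some bounds use other statistics or assumptions, and we do not claim that \eqref{eq:kl} dominates them pointwise. Examples are the bound of \cite{amit}, the shared-prior bound of \cite{zbl} and the task-centric bound of \cite{zl}. Because of its environment-level step, each of these is at least $\kli(\hL,d)$. Theorem~\ref{th:var} goes below that value.

\section{Optimal PAC-Bayes Bounds for Meta-Learning}\label{sec:new}

Fix $N,M,\delta$. Call a function $B$ \emph{valid} if, for every choice of spaces, $[0,1]$-valued loss, task environment, priors and base-learner, with probability at least $1-\delta$ we have $L\le B(\hL,a,d)$ for all $\cQ$. Let $B^\star$ be the pointwise infimum of all valid functions. We assume no convexity or monotonicity. Thus $B^\star$ limits every distribution-free bound in these statistics, including all those obtainable by choosing comparators in \cite{rez}.

\begin{theorem}[Optimality]\label{th:opt}
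Let $x\in[0,1)$, $a,d\ge0$ and $d_\delta=d+\log(1/\delta)/N$.
\begin{enumerate}
\item[(i)] For all $N,M\ge1$,
\[
\kli(x,a+d)\le B^\star(x,a,d)\le\kli\bigl(x,\,a+(1+\tfrac1M)d_\delta\bigr).
\]
\item[(ii)] For all $N,M\ge1$,
\[
1-e^{-a-(1+1/M)d}\le B^\star(0,a,d)\le1-e^{-a-(1+1/M)d_\delta}.
\]
\item[(iii)] Fix $x\in(0,1)$. Along any sequence of parameters with $0<a+d\to0$ and $\log(1/\delta)/N=o(a+d)$, with no restriction on $M$,
\[
B^\star(x,a,d)-x=(1+o(1))\sqrt{2x(1-x)(a+d)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

Theorem~\ref{th:kl} attains the upper bound in (i) at all points simultaneously, at the price of the term $\log(3\sqrt N)$. The function $b\mapsto\kli(x,b)-x$ is concave and vanishes at $0$. Hence, confidence terms aside, the gap certified by Theorem~\ref{th:kl} is at most $1+1/M$ times the best possible one. Part (ii) shows that the factor $1+1/M$ in \eqref{eq:kl} cannot be lowered.

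A substantial further gain therefore requires another statistic. We use the empirical variance across tasks,
\[
v(u)=\frac1N\sum_{i=1}^N\bigl(X_i(u)-\hL(u)\bigr)^2,\qquad v=\E_{\cQ}v(U).
\]
It is computed from the training losses alone and satisfies $v\le\hL(1-\hL)$.

\begin{theorem}[Variance-adaptive bound]\label{th:var}
Let $d'=d+\log(3N^3/\delta)/N$. For all $N,M\ge1$, with probability at least $1-\delta$, for all $\cQ$ and all $\lambda\in(0,1/2)$,
\begin{equation}\label{eq:var}
L\le\kli\Bigl(\hL+\frac{\lambda v}{2(1-\lambda)}+\frac{d'}\lambda,\ \frac a{1-2\lambda}\Bigr).
\end{equation}
On the same event,
\begin{equation}\label{eq:var2}
L\le\hL+\sqrt{8vd'}+8d'+2\sqrt{\hL a}+5a .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

The task-level complexity in \eqref{eq:var} contains no hyper-posterior divergence, no confidence term and no $\log M$. To see the gain, fix $\hL\in(0,1)$ and suppose that $v$ and $a$ are $O(1/M)$. This describes tasks of similar difficulty that need little adaptation. Then \eqref{eq:var2} bounds the gap by $O(d'+M^{-1/2})$, whereas every bound in Section~\ref{sec:old} gives at least order $\sqrt d$ for $d\le1$. The ratio between the two is unbounded.

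\begin{theorem}\label{th:varlow}
Let $B(x,a,d,v)$ be valid in the same sense, and nondecreasing in $a$, $d$ and $v$. For all $N,M\ge1$, $x\in(0,1/2]$, $a,d\in[0,1]$ and $v\in[0,x(1-x)]$,
\[
B(x,a,d,v)\ge x+\tfrac1{24}\bigl(\sqrt{vd}+d+\sqrt{xa}+a\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

\section{Meta-Learning Algorithm}

For fixed $\gamma$, the right side of \eqref{eq:catoni} can be minimized exactly. Let $\Xi_i(u)=\E_{W\sim P_u}e^{-M\gamma L_{S_i}(W)}$. By the Gibbs variational principle, $\gamma X_i+K_i/M\ge-\frac1M\log\Xi_i(u)$, with equality for the base-learner
\[
Q(\mathrm dw\,|\,u,S)\propto e^{-M\gamma L_S(w)}P_u(\mathrm dw).
\]
A second application of the same principle gives the optimal hyper-posterior and its guarantee:
\[
\cQ(\mathrm du)\propto\prod_{i=1}^N\Xi_i(u)^{\frac1{M+1}}\,\cP(\mathrm du),\qquad
\Phi_\gamma(L)\le-\frac{M+1}{\gamma NM}\log\Bigl(\delta\,\E_{\cP}\prod_{i=1}^N\Xi_i(U)^{\frac1{M+1}}\Bigr).
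\]
This hyper-posterior belongs to the PACOH family \cite{pacoh}. Only the guarantee is new.

\section{Numerical Illustration}

Table~\ref{tab:num} evaluates the two kl-type formulas at $\eenv=\etsk=0.02$. It involves no trained model.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
$\hL$ & $0$ & $0.1$ & $0.3$\\
\midrule
Nested bound \cite{zl} & $0.061$ & $0.254$ & $0.496$\\
Theorem~\ref{th:kl}, with $\eps$ raised to $\eenv+\etsk$ & $0.039$ & $0.205$ & $0.438$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $L$, rounded to three decimals.}
\label{tab:num}
\end{table}

\subsection{Conclusion}

The two complexity terms of meta-learning add inside one binary KL divergence. The resulting bound is essentially the best one available from $(\hL,a,d)$, and the variance across tasks yields a further improvement in rate. Two questions remain open. For fixed $M$, positive training loss and non-vanishing complexity, we locate the optimal coefficient of $d$ only within $[1,1+1/M]$. We also do not show that the $\log N$ terms in Theorems~\ref{th:kl} and~\ref{th:var} are necessary.

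\appendix

\section{Proofs of Theorems \ref{th:gen} and \ref{th:kl}}\label{app:gen}

Throughout the appendices, an exponent from which an infinite divergence is subtracted is read as $-\infty$. Let $n=NM/(M+1)$, so that $1/2\le n\le N$.

\begin{lemma}\label{lem:main}
Fix $u$, let $f(u,\cdot,\cdot)$ be bounded above, and let $a(u)$ be given by \eqref{eq:joint}. Then
\[
\E\exp\bigl\{n\bigl[\hat f(u)-\log\Lambda(u)-a(u)\bigr]\bigr\}\le1 .
\]
\end{lemma}
\begin{proof}
Let $V_i(w)=\E_{Z\sim \mathrm P_{Z|T_i}}e^{f(u,w,Z)}$ and $\bar V_i=\E_{W\sim Q_i}V_i(W)$. Both are positive and bounded. Define
\[
H=\prod_{i=1}^N\frac{\bar V_i}{\Lambda(u)},\qquad
G=\E_{W_{1:N}\sim\bar P_u}\prod_{i=1}^N\prod_{j=1}^M\frac{e^{f(u,W_i,Z_i^j)}}{V_i(W_i)} .
\]
The $\bar V_i$ are i.i.d.\ with mean $\Lambda(u)$, so $\E H=1$. For fixed tasks and fixed $W_{1:N}$, the factors in $G$ are independent with mean one. Since $\bar P_u$ is data-free, Tonelli's theorem gives $\E G=1$.

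Change measure from $\bar P_u$ to $\bigotimes_iQ_i$, and then apply Jensen's inequality:
\[
NM\bigl[\hat f(u)-a(u)\bigr]\le\log G+M\sum_i\E_{Q_i}\log V_i(W)\le\log G+M\sum_i\log\bar V_i .
\]
Subtracting $NM\log\Lambda(u)$ turns the right side into $\log G+M\log H$. Divide by $M+1$ and exponentiate. By the weighted AM--GM inequality,
\[
\exp\bigl\{n[\hat f(u)-\log\Lambda(u)-a(u)]\bigr\}\le G^{\frac1{M+1}}H^{\frac M{M+1}}\le\frac{G+MH}{M+1}.
\]
The last expression has mean one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Apply Lemma~\ref{lem:dv} with $\xi=1$ to the exponent in Lemma~\ref{lem:main}. Divide by $n$ and use $N/n=1+1/M$. Both $\hat f$ and $\log\Lambda$ are bounded above, so their $\cQ$-expectations are well defined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kl}]
Fix $u$ and write $p=L(u)$ and $x=\hL(u)$. For every real $\gamma$, convexity gives $e^{-\gamma\ell}\le1-\ell+\ell e^{-\gamma}$. So Lemma~\ref{lem:main} with $f=-\gamma\ell$ yields
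\begin{equation}\label{eq:allgamma}
\E\exp\bigl\{n[-\gamma x-\log(1-p+pe^{-\gamma})-a(u)]\bigr\}\le1 .
\end{equation}
Suppose that $0<p<1$. Given $q\in(0,1)$, choose $\gamma$ so that $q=pe^{-\gamma}/(1-p+pe^{-\gamma})$. This choice does not depend on the data, and
\begin{equation}\label{eq:tilt}
-\gamma x-\log(1-p+pe^{-\gamma})=\kl(x\|p)-\kl(x\|q).
\end{equation}
Integrate \eqref{eq:allgamma} over $q$ with the arcsine density. Lemma~\ref{lem:kt} gives
\begin{equation}\label{eq:klmoment}
\E\exp\bigl\{n[\kl(\hL(u)\|L(u))-a(u)]\bigr\}\le3\sqrt n\le3\sqrt N .
\end{equation}
If $p=0$, let $\gamma\to-\infty$ in \eqref{eq:allgamma}; if $p=1$, let $\gamma\to\infty$. In both cases, almost surely $x=p$ or $a(u)=\infty$, so \eqref{eq:klmoment} still holds.

Lemma~\ref{lem:dv} now gives $\E_{\cQ}\kl(\hL(U)\|L(U))\le\eps$. Joint convexity of $\kl$ gives \eqref{eq:kl}, and Pinsker's inequality gives the last claim.
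\end{proof}

\section{Proof of Proposition \ref{prop:cmp}}\label{app:cmp}

Let $x=\hL$, $r=\kli(x,\etsk)$ and $p=\kli(r,\eenv)$, so that $x<r<p<1$. Expanding the divergences,
\[
\kl(x\|p)=\kl(x\|r)+\kl(r\|p)+(r-x)\log\frac{p(1-r)}{r(1-p)}>\etsk+\eenv>\eps .
\]
Hence $\kli(x,\eps)<p$, which settles the third row of Table~\ref{tab:old}. The second row follows from $\kli(x,\eps)\le x+\sqrt{\eps/2}$.

For the first row, compare $\eps/2$ term by term with the expression under the root. We have $a/2\le Ma/(2(M-1))$ and $(1+1/M)d/2\le2Nd/(N-1)$. With $y=\sqrt N/\delta$ and $M\ge2$, it remains to check that
\[
\frac{3\log(3y)}{4N}<\frac{\log(2y)}{N-1}.
\]
For $N\ge3$ we have $y>27/16$, so $(3y)^3<(2y)^4$. For $N=2$ it suffices that $3y<(2y)^2$. \qed

\section{Proof of Theorem \ref{th:opt}}\label{app:opt}

\subsection{A family of hard problems}

\begin{lemma}\label{lem:hard}
Let $\mu,\nu$ be distributions on a finite set $\Sigma$ with $\D(\nu\|\mu)<\infty$. For $s\in\Sigma$, let $x_s,r_s\in[0,1]$ satisfy $\kl(x_s\|r_s)<\infty$. For all $N,M\ge1$ and $\eta>0$, there is a problem on finite spaces in which, with probability at least $1-\eta$, some $\cQ$ has
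\[
\hL=\E_\nu x_s,\quad a=\E_\nu\kl(x_s\|r_s),\quad d=\D(\nu\|\mu),\quad v\le\operatorname{Var}_\nu(x_s),\quad L\ge\E_\mu r_s-\eta .
\]
\end{lemma}
\begin{proof}
Let $J$ be a large integer and $[J]=\{1,\dots,J\}$. Tasks are uniform on $[J]$. A sample from task $t$ is a pair $(t,j)$ with $j$ uniform on $[J]$. Put
\[
\mathcal W=\{0,1\}^{[J]\times[J]},\qquad \ell(w,z)=w_z,\qquad \mathcal U=\Sigma^{J},\qquad\cP=\mu^{\otimes J}.
\]
Under $P_u$, the coordinates $w_{(t,j)}$ are independent Bernoulli variables with means $r_{u_t}$. The base-learner returns the same product law, except that the mean at each observed point $(t,j)$ is changed to $x_{u_t}$.

With probability at least $1-(N^2+NM^2)/J$, the $N$ tasks are distinct and no sample point is repeated. On this event let $\cQ$ be the product law with marginal $\nu$ at the observed tasks and $\mu$ elsewhere. Then $\D(\cQ\|\cP)=N\D(\nu\|\mu)$. With $s_i=u_{T_i}$, we have
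\[
X_i(u)=x_{s_i},\qquad K_i(u)=M\kl(x_{s_i}\|r_{s_i}).
\]
Under $\cQ$ the $s_i$ are i.i.d.\ with law $\nu$. This gives the stated values of $\hL$, $a$ and $d$, and $v=(1-1/N)\operatorname{Var}_\nu(x_s)$.

The base-learner changes at most $M$ of the $J$ coordinates of a task. So $L(u)\ge\frac1J\sum_tr_{u_t}-M/J$, and therefore $L\ge\E_\mu r_s-(N+M)/J$. Take $J$ large enough.
\end{proof}

If $\eta<1-\delta$, the event in Lemma~\ref{lem:hard} intersects the event on which a valid bound holds. Letting $\eta\to0$ shows that every valid bound, evaluated at these statistics, is at least $\E_\mu r_s$.

\subsection{Part (i)}

Let $p=\kli(x,a+d)$, so that $\kl(x\|p)=a+d$. Let $\theta=d/(a+d)$, with $\theta=0$ if $a+d=0$. Apply Lemma~\ref{lem:hard} on a three-point set with
\begin{align*}
\mu&=\bigl(\theta(1-p),\ \theta p,\ 1-\theta\bigr), & (r_s)&=(0,1,p),\\
\nu&=\bigl(\theta(1-x),\ \theta x,\ 1-\theta\bigr), & (x_s)&=(0,1,x).
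\end{align*}
Then $\E_\nu x_s=x$ and $\E_\mu r_s=p$. Moreover $\D(\nu\|\mu)=\theta\kl(x\|p)=d$ and $\E_\nu\kl(x_s\|r_s)=(1-\theta)\kl(x\|p)=a$. Hence $B^\star(x,a,d)\ge p$.

For the upper bound, \eqref{eq:catoni} shows that $\sup\{p\in[0,1]:\Phi_\gamma(p)\le x+\eps_0/\gamma\}$ is a valid function for each $\gamma>0$. By Lemma~\ref{lem:kl}(a) and the monotonicity of $\Phi_\gamma$, its infimum over $\gamma$ is $\kli(x,\eps_0)$.

\subsection{Part (ii)}

The upper bound follows from (i), because $\kli(0,b)=1-e^{-b}$.

For the lower bound, take an environment with one task, whose samples are uniform on $[J]$. Let $\mathcal W=\{0,1\}^J$ and $\ell(w,z)=w_z$. A hyperparameter is a subset $u\subseteq[J]$. Under $\cP$, each point belongs to $u$ independently with probability $y=e^{-d/M}$. Under $P_u$ the coordinates of $w$ are independent, with $w_z=1$ for $z\notin u$ and $\Pr(w_z=0)=e^{-a}$ for $z\in u$.

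If every point of $S$ lies in $u$, the base-learner returns $P_u$ conditioned on having zero loss on $S$. Otherwise it returns the all-ones vector.

With probability tending to one as $J\to\infty$, the $NM$ observed points are distinct. On this event let $\cQ$ be $\cP$ conditioned on $u$ containing all of them. Then $\D(\cQ\|\cP)=NM\log(1/y)=Nd$. Also, $\cQ$-almost surely, $X_i(u)=0$ and $K_i(u)=Ma$. So the statistics are exactly $(0,a,d)$.

Write $g=|u|/J$. A new data set lies inside $u$ with probability $g^M$, so
\[
1-L(u)\le g^M\bigl(ge^{-a}+M/J\bigr).
\]
Under $\cQ$, the size $|u|$ is distributed as $NM+\mathrm{Bin}(J-NM,y)$, so $g\to y$ in probability. It follows that every valid function satisfies
\[
B(0,a,d)\ge1-y^{M+1}e^{-a}=1-e^{-a-(1+1/M)d}.
\]

\subsection{Part (iii)}

We first record some facts about a single task. Fix $u$ and $\gamma>0$, and drop the task index. Put $\varphi(r)=1-r+re^{-\gamma}\in[e^{-\gamma},1]$ and
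\[
G_\gamma=\E_{W\sim P_u}\frac{e^{-M\gamma L_S(W)}}{\varphi(L_T(W))^M}.
\]
Then
\begin{equation}\label{eq:G}
\E[G_\gamma\,|\,T]\le1,\qquad e^{-M\gamma}\le G_\gamma\le e^{M\gamma},\qquad
\log G_\gamma\ge M\gamma\bigl(\Phi_\gamma(R)-X\bigr)-K .
\end{equation}
The first fact follows from $e^{-\gamma\ell}\le\varphi(\ell)$ and independence. The second follows from $\ell\in[0,1]$. The third follows from a change of measure and the convexity of $\Phi_\gamma$.

\begin{lemma}\label{lem:small}
If $0<\gamma\le1/(4M)$, then
$\E e^{-\gamma X-K/M}\le\varphi(L(u))\exp\bigl(2\gamma^2\sqrt{M\gamma}\bigr)$.
\end{lemma}
\begin{proof}
Let $R_0=\E_{W\sim P_u}L_T(W)$, which depends only on $T$. We claim that
\begin{equation}\label{eq:pointwise}
e^{-\gamma X-K/M}\le\varphi(R)+\varphi(R_0)\frac{G_\gamma-1}M+1.4\,\gamma^2\sqrt{M\gamma}.
\end{equation}
Suppose first that $K\le3M\gamma$. By \eqref{eq:G}, the left side is at most
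\[
\varphi(R)G_\gamma^{1/M}\le\varphi(R)+\varphi(R)\frac{G_\gamma-1}M .
\]
Pinsker's inequality gives $|\varphi(R)-\varphi(R_0)|\le\gamma\sqrt{K/2}\le\gamma\sqrt{1.5M\gamma}$. Also $|G_\gamma-1|/M\le(e^{M\gamma}-1)/M\le1.14\gamma$. Since $1.14\sqrt{1.5}<1.4$, inequality \eqref{eq:pointwise} follows.

Suppose next that $K>3M\gamma$. The left side of \eqref{eq:pointwise} is at most $e^{-3\gamma}$. The right side is at least $e^{-\gamma}-\gamma$, because $G_\gamma-1\ge-M\gamma$. For $\gamma\le1/4$ we have $e^{-\gamma}-e^{-3\gamma}\ge2\gamma e^{-2\gamma}\ge\gamma$, so \eqref{eq:pointwise} holds again.

Now take expectations in \eqref{eq:pointwise}. The first term has mean $\varphi(L(u))\ge e^{-1/4}$, and the second has nonpositive mean by \eqref{eq:G}. The lemma follows because $1.4e^{1/4}<2$.
\end{proof}

Multiply this inequality over the $N$ independent tasks, and apply Lemma~\ref{lem:dv} and the convexity of $\Phi_\gamma$. For each fixed $\gamma\le1/(4M)$ we obtain the valid bound
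\begin{equation}\label{eq:small}
\Phi_\gamma(L)\le\hL+\frac{a+d_\delta}\gamma+2\gamma\sqrt{M\gamma}.
\end{equation}

Let $b=a+d_\delta$, so that $b\sim a+d$ and $b\to0$. By Taylor expansion, $\kli(x,b)-x\sim\sqrt{2x(1-x)b}$. Part (i) therefore gives the lower bound in (iii). It also gives the upper bound along the terms of the sequence with $M\ge b^{-1/4}$.

Along the remaining terms take $\gamma=\sqrt{2b/(x(1-x))}$. Then $M\gamma\to0$, so \eqref{eq:small} eventually applies. Uniformly in $p$, we have $\Phi_\gamma(p)=p-\gamma p(1-p)/2+O(\gamma^2)$. Any value $L=p\ge x$ allowed by \eqref{eq:small} at $\hL=x$ thus satisfies $p=x+O(\gamma)$, and hence
\[
p-x\le\frac{\gamma x(1-x)}2+\frac b\gamma+o(\gamma)=(1+o(1))\sqrt{2x(1-x)b}.
\]
This completes the proof. \qed

\section{Proofs of Theorems \ref{th:var} and \ref{th:varlow}}\label{app:var}

Using an empirical upper estimate of the base-learner's risk as the meta-level loss goes back to \cite{maurer}, and the statistic $X+K/(M\gamma)$ plays this role in \cite{riou}. The next lemma shows that it can be truncated at a constant at no cost, for every base-learner.

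\begin{lemma}\label{lem:trunc}
Fix $u$ and $\gamma>0$, and let $Y=\min\{X+K/(M\gamma),\,2\}$. Then $\E Y\ge\Phi_\gamma(L(u))$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, $\log G_\gamma\ge-M\gamma\ge M\gamma(\Phi_\gamma(R)-2)$. Together with the last inequality in \eqref{eq:G}, this gives $\log G_\gamma\ge M\gamma(\Phi_\gamma(R)-Y)$. Since $\E\log G_\gamma\le\log\E G_\gamma\le0$, we get $\E Y\ge\E\Phi_\gamma(R)\ge\Phi_\gamma(L(u))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
Fix $u$. For $\lambda\in[0,1/2)$, $\gamma>0$ and $s\ge0$, put
\[
\beta(\lambda,\gamma,s)=\Phi_\gamma(L(u))-\hL(u)-\frac{\lambda s}{2(1-\lambda)}-\frac{a(u)}{\gamma(1-2\lambda)} .
\]

\emph{Step 1: fixed parameters.}
Fix $\lambda\in(0,1/2)$, $\gamma>0$ and $c\in[0,1]$. Let $Y_i$ be the statistic of Lemma~\ref{lem:trunc} for task $i$, and let $H_i=1+\lambda(c-Y_i)$. The $H_i$ are independent, $H_i\ge1-2\lambda>0$, and
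\[
\E H_i\le\exp\{\lambda(c-\Phi_\gamma(L(u)))\}.
\]
We have $0\le Y_i-X_i\le K_i/(M\gamma)$, and the logarithm has slope at most $1/(1-2\lambda)$ on $[1-2\lambda,\infty)$. Also $\log(1+y)\ge y-y^2/(2(1-\lambda))$ for $y\ge-\lambda$. Hence
\[
\log H_i\ge\lambda(c-X_i)-\frac{\lambda^2(c-X_i)^2}{2(1-\lambda)}-\frac{\lambda K_i}{M\gamma(1-2\lambda)} .
\]
Put $s_c=\frac1N\sum_i(X_i-c)^2=v(u)+(\hL(u)-c)^2$. Summing over $i$, exponentiating and taking expectations gives
\begin{equation}\label{eq:fixed}
\E\,e^{N\lambda\beta(\lambda,\gamma,s_c)}\le1 .
\end{equation}

\emph{Step 2: uniformity in $\gamma$.}
Partition $(0,\infty)$ into at most $N$ sets, on each of which $\gamma\mapsto\Phi_\gamma(L(u))$ varies by at most $1/N$. The partition does not depend on the data. In each set choose a nondecreasing sequence $(\gamma_k)$ that is eventually at least as large as any given element of the set. For $\gamma$ in that set and all large $k$, we have $\beta(\lambda,\gamma,s)\le\beta(\lambda,\gamma_k,s)+1/N$. Fatou's lemma and \eqref{eq:fixed} give
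\[
\E\sup_{\gamma>0}e^{N\lambda\beta(\lambda,\gamma,s_c)}\le Ne^{\lambda}\le Ne^{1/2}.
\]

\emph{Step 3: removing $c$.}
One of the $N$ points $c=(j-\frac12)/N$, $1\le j\le N$, has $s_c\le v(u)+1/(4N^2)$. Since $\lambda^2/(2(1-\lambda))\le1/4$, summing over these points gives
\[
\E\sup_{\gamma>0}e^{N\lambda\beta(\lambda,\gamma,v(u))}\le N^2e^{9/16}.
\]

\emph{Step 4: uniformity in $\lambda$.}
Let $\lambda'=\lfloor2N\lambda\rfloor/(2N)$, which takes $N$ values. The function $\beta$ is at most $1$ and is nonincreasing in $\lambda$. So, when $a(u)<\infty$,
\[
N\lambda\beta(\lambda,\gamma,s)\le N\lambda'\beta(\lambda',\gamma,s)+\tfrac12 .
\]
For $\lambda'=0$ the exponential $e^{N\lambda'\beta}$ equals $1$. Summing over $\lambda'$ therefore gives
\[
\E\sup_{0<\lambda<1/2,\ \gamma>0}e^{N\lambda\beta(\lambda,\gamma,v(u))}\le e^{17/16}N^3\le3N^3 .
\]
By continuity the suprema may be taken over rationals, so they are measurable.

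\emph{Step 5: change of measure.}
Apply Lemma~\ref{lem:dv} and the convexity of $\Phi_\gamma$. With probability at least $1-\delta$, for all $\cQ$, $\lambda$ and $\gamma$,
\[
\Phi_\gamma(L)\le\hL+\frac{\lambda v}{2(1-\lambda)}+\frac{d'}\lambda+\frac a{\gamma(1-2\lambda)} .
\]
Lemma~\ref{lem:kl}(a) gives \eqref{eq:var}.

\emph{Step 6: the explicit form.}
Choose $\lambda$ so that $\tau=\lambda/(1-\lambda)$ equals $\min\{1/3,\sqrt{2d'/v}\}$. Then $\lambda\le1/4$, and
\[
\frac{\lambda v}{2(1-\lambda)}+\frac{d'}\lambda=\frac{\tau v}2+\frac{d'}\tau+d'\le\Delta:=\sqrt{2vd'}+4d' .
\]
By \eqref{eq:var} and Lemma~\ref{lem:kl}(b),
\[
L\le\hL+\Delta+2\sqrt{(\hL+\Delta)a}+4a\le\hL+2\Delta+2\sqrt{\hL a}+5a,
\]
which is \eqref{eq:var2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:varlow}]
We apply Lemma~\ref{lem:hard} three times and use the monotonicity of $B$.

First, take a one-point set $\Sigma$ with $x_s=x$ and $r_s=\kli(x,a)$. Lemma~\ref{lem:kl}(c) gives $B-x\ge(\sqrt{xa}+a)/8$.

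Second, take two points with $(x_s)=(r_s)=(x,1)$, $\nu=(1,0)$ and $\mu=(e^{-d},1-e^{-d})$. This gives $B-x\ge(1-x)(1-e^{-d})\ge d/4$.

Third, let $\theta=\sqrt{v/(x(1-x))}\le1$ and $p=\kli(x,d)$. Take $\Sigma=\{0,1\}$ and $x_s=r_s=x+\theta(s-x)$, and let $\nu$ and $\mu$ be Bernoulli with means $x$ and $p$. Then $\E_\nu x_s=x$ and $\operatorname{Var}_\nu(x_s)=v$. So
\[
B-x\ge\theta(p-x)\ge\theta\sqrt{xd}/8\ge\sqrt{vd}/8 .
\]
Averaging the three inequalities proves the theorem.
\end{proof}

\section{General Lemmas}

The facts in this appendix are standard. We prove them in the forms used above.

\begin{lemma}\label{lem:dv}
Let $h(u)$ be an extended-real function of $u$, the tasks and the data, with $\E e^{h(u)}\le\xi$ for every $u$. With probability at least $1-\delta$, every $\cQ$ with $\D(\cQ\|\cP)<\infty$ satisfies
\[
\E_{\cQ}h(U)\le\D(\cQ\|\cP)+\log(\xi/\delta).
\]
\end{lemma}
\begin{proof}
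By Tonelli's theorem and Markov's inequality, $\E_{\cP}e^{h(U)}\le\xi/\delta$ with probability at least $1-\delta$. Now use the Donsker--Varadhan change of measure inequality $\E_{\cQ}h\le\D(\cQ\|\cP)+\log\E_{\cP}e^h$. Applied to $\max(h,0)$, the same inequality shows that $\E_{\cQ}h$ is well defined.
\end{proof}

The next lemma is the Krichevsky--Trofimov mixture bound \cite{kt}, for a sample size that need not be an integer.

\begin{lemma}\label{lem:kt}
For real $n\ge1/2$ and $x\in[0,1]$,
\[
\int_0^1e^{-n\kl(x\|q)}\frac{\mathrm dq}{\pi\sqrt{q(1-q)}}\ge\frac1{3\sqrt n}.
\]
\end{lemma}
\begin{proof}
With $s=nx$ and $t=n(1-x)$, the integral equals
\[
\frac{n^n}{s^st^t}\cdot\frac{\Gamma(s+\frac12)\Gamma(t+\frac12)}{\pi\,\Gamma(n+1)} .
\]
The digamma function $\psi$ is concave, so $\log s=\int_s^{s+1}\psi\le\psi(s+\frac12)$. Hence $\Gamma(s+\frac12)(e/s)^s$ is nondecreasing in $s$, and it is at least its value $\sqrt\pi$ at $s=0$. The integral is thus at least $(n/e)^n/\Gamma(n+1)$. By Stirling's bound, this is at least $e^{-1/(12n)}/\sqrt{2\pi n}$. Finally, $e^{1/6}\sqrt{2\pi}<3$.
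\end{proof}

\begin{lemma}\label{lem:kl}
Let $x,b\ge0$ and $p\in[0,1]$.
\begin{enumerate}
\item[(a)] $p\le\kli(x,b)$ if and only if $\Phi_\gamma(p)\le x+b/\gamma$ for all $\gamma>0$.
\item[(b)] $\kli(x,b)\le x+\sqrt{2xb}+2b$.
\item[(c)] If $x\le1/2$ and $b\le1$, then $\kli(x,b)\ge x+(\sqrt{xb}+b)/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $p\le x$, both statements hold. If $x<p<1$, then $q$ in \eqref{eq:tilt} ranges over $(0,p)$ as $\gamma$ ranges over $(0,\infty)$. Therefore $\sup_{\gamma>0}\gamma(\Phi_\gamma(p)-x)=\kl(x\|p)$. If $x<p=1$, both sides of this identity are infinite.

(b) For $p>x$ we have $\kl(x\|p)=\int_x^p\frac{t-x}{t(1-t)}\,\mathrm dt\ge\frac{(p-x)^2}{2p}$. Solve the resulting quadratic inequality for $p-x$.

(c) Assume $b>0$ and let $g=(\sqrt{xb}+b)/8$. Then $1-x-g\ge1/4$, $x+g\ge(x+b)/8$ and $g^2\le b(x+b)/32$. The KL divergence is at most the $\chi^2$ divergence, so
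\[
\kl(x\|x+g)\le\frac{g^2}{(x+g)(1-x-g)}\le b. \qedhere
\]
\end{proof}

\end{document}
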